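# Multiscale Gaussian Sampling and Optimally Smooth Extension from Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a coarse-to-fine scheme, built from Gaussians centered at the data points, extends every function on every finite set in $\mathbb R^d$ as smoothly as possible, up to a constant. Smoothness is measured in the Hölder norm of any non-integer order $s$, and the constant depends only on $d$ and $s$. Nothing is assumed about the density, separation or shape of the data. The scheme samples nested grids by a numerical rank criterion and then inserts the points one at a time. The least norm of an interpolant is shown to be equivalent to the largest standardized prediction residual. Thus every finite set carries a stable interpolating wavelet basis for each non-integer order of smoothness. This answers a question of Bermanis, Averbuch and Coifman for a variant of their method that takes $s$ as an input. We also show that such an input is unavoidable.

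**Keywords:** multiscale extension, Gaussian kernel, subsampling, kriging, Whitney extension problem, interpolating wavelets.

## 1 Introduction

An out-of-sample extension assigns values to new points, given a function $f$ on a finite dataset $D\subset\mathbb R^d$. The Nyström method, or equivalently Gaussian process regression, does this with one kernel of a fixed width. Bermanis, Averbuch and Coifman [2] replaced that kernel by a sequence of Gaussians of decreasing widths. Each level of their multiscale extension (MSE) selects a subsample and fits the residual of the coarser levels. The first open question in [2] asks how the smoothness of the output is related to that of $f$.

The benchmark for this question is the smoothest interpolant. Let $s>0$ be a non-integer and $m=\lfloor s\rfloor$. Let $\|F\|_{C^s}$ be the maximum of the sup norms of $\partial^\beta F$, $|\beta|\le m$, and the $(s-m)$-Hölder seminorms of $\partial^\beta F$, $|\beta|=m$, on $\mathbb R^d$. The trace norm is

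$$\|f\|_{C^s(D)}\triangleq\inf\{\|F\|_{C^s}:F=f\text{ on }D\}.$$

A multiscale method faces three obstacles in attaining it. (a) An arbitrary dataset has no useful fill distance or separation. (b) When $s>1$, a tiny cluster can determine derivatives that even the coarsest level must respect. (c) The number of levels is unbounded, so no constant factor may be lost per level.

We overcome these obstacles with the kernels

$$K_h(x)\triangleq\sum_{t=h,\,h/2,\,h/4,\dots}g_t(x),\qquad g_t(x)\triangleq t^{2s}\exp(-|x|^2/t^2).\tag{1.1}$$

Let $h_j=A^{-j}$, where $A$ is a power of $2$. Given grids $\emptyset=D_{-1}\subset D_0\subset\dots\subset D_{j_*}=D$, number the points $x_1,\dots,x_n$ in any way that makes each $D_j$ an initial segment. For $x_k\in D_j\setminus D_{j-1}$, form the matrix $\mathbf G=(K_{h_j}(x_a-x_b))_{a,b<k}$ and the row $\mathbf G(x)=(K_{h_j}(x-x_a))_{a<k}$. Define

$$p_k^2\triangleq K_{h_j}(0)-\mathbf G(x_k)\mathbf G^{-1}\mathbf G(x_k)^T,\qquad
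\varphi_k(x)\triangleq\frac{K_{h_j}(x-x_k)-\mathbf G(x)\mathbf G^{-1}\mathbf G(x_k)^T}{p_k}.\tag{1.2}$$

Here $p_k>0$ is the standard deviation of Gaussian process regression at $x_k$, given the earlier points. The function $\varphi_k$ vanishes at those points, and $\varphi_k(x_k)=p_k$. Starting from $F_0=0$, set

$$c_k\triangleq\frac{f(x_k)-F_{k-1}(x_k)}{p_k},\qquad F_k\triangleq F_{k-1}+c_k\varphi_k .\tag{1.3}$$

Then $F_k$ interpolates $f$ at $x_1,\dots,x_k$.

**Theorem 1.1.** *Let $d\ge1$ and let $s>0$ be a non-integer. There are constants $A,C,c>0$, depending only on $d$ and $s$, such that the following holds for every finite $D\subset\mathbb R^d$, with the grids of Algorithm 1. For every $f:D\to\mathbb R$,*

$$C^{-1}\max_k|c_k|\;\le\;\|f\|_{C^s(D)}\;\le\;\|F_n\|_{C^s}\;\le\;C\max_k|c_k|.\tag{1.4}$$

*The grids do not depend on $f$. Each $D_j$ has at most $C$ points in any ball of radius $h_j$. For $x_k\in D_j\setminus D_{j-1}$ and $|\beta|\le m$,*

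$$|\partial^\beta\varphi_k(x)|\le Ch_j^{s-|\beta|}e^{-c|x-x_k|/h_j}.\tag{1.5}$$

Thus multilevel kriging solves Whitney's extension problem for finite sets in $C^s$. Moreover, Eq. 1.4 describes the trace norm by exactly $n$ linear functionals, the $k$-th of which uses only the first $k$ values. These play the role of Newton's divided differences for arbitrary points in any dimension. Coefficients can be shrunk or discarded at will, at the cost of one constant factor in the norm.

The scheme differs from that of [2] in its kernels and its sampling rule, both of which depend on $s$. Example 5.1 shows that some such dependence is necessary. We do not claim that the constants are of practical size.

Section 2 reviews earlier work. Section 3 proves estimates for the kernels in Eq. 1.1. Section 4 gives the sampling algorithm and proves Theorem 1.1. Section 5 examines its hypotheses.

## 2 Related works

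Multilevel residual interpolation is due to Floater and Iske [13], and Wendland [19] proved its convergence on Lipschitz domains. Greedy versions are analyzed in [1]. Gollwitzer, Kempf and Wendland [14] construct a Newton-type basis for nested grids and prove its exponential decay when the grids are quasi-uniform. These works estimate approximation errors on a domain, and do not compare the output with the smoothest interpolant of arbitrary data. Leeb [15] proves convergence and stability bounds for the related Laplacian pyramids. For one fixed kernel, Eq. 1.2 is the Newton basis of Müller and Schaback [16]. Its decay for well-distributed points is studied in [18].

Whitney [20] described traces on the line by divided differences. In all dimensions, Fefferman proved the finiteness principle for Hölder spaces [8] and the existence of bounded linear extension operators [9]. For $C^m$, Fefferman and Klartag [12] compute a near-optimal interpolant in $O(n\log n)$ operations, and $O(n)$ small subsets determine the trace norm [10]. These constructions patch local polynomials. What is new here is that a kernel method attains the optimal norm, that the extensions are nested, and that their increments form a stable basis. We use the finiteness principle, but none of these extension operators.

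Hölder norms are characterized by interpolating coefficients on regular grids in the work of Ciesielski [4] and Donoho [7]. Irregular grids are surveyed in [6]. We know of no earlier such characterization for arbitrary sets when $d\ge2$ and $s>1$.

Three ideas in the proof come from elsewhere. Exponential conjugation is the method of Combes and Thomas [5]. The fact that the admissible jets at a point change character at only boundedly many scales underlies [3]. Our preference for the smallest nearby stencil is modeled on the keystone cubes of [11].

## 3 Estimates for sums of Gaussian kernels

Put $\sigma=s+d/2$, $m'=\lfloor\sigma\rfloor+2$ and $2\eta=\min\{s-m,\,m+1-s\}$. Let $q$ be the dimension of the space of polynomials of degree at most $m$. A *scale* is an integer power of $2$. The letters $h,t,u,\rho,\tau,\ell$ denote scales, also in sums. Constants in $\lesssim$ and $\approx$ depend only on $d$ and $s$. Constants $C_A\ge1$ may also depend on $A$.

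Balls are open. Fix $\chi\in C_c^\infty(B(0,1))$ with $\chi=1$ on $B(0,1/2)$, and write $\chi_{z,t}=\chi((\cdot-z)/t)$ and $\chi_t=\chi_{0,t}$. Let $\{\psi_{z,t}\}_z$ be the dilate by $t$ of a fixed smooth lattice partition of unity, with $\psi_{z,t}$ supported in $B(z,t/2)$. The origin is arbitrary throughout.

### 3.1 Norms and Taylor parts

A *functional* is a finite linear combination of maps $F\mapsto\partial^\beta F(y)$ with $|\beta|\le m$. It is a *measure* if only $\beta=0$ occurs. The measures supported on $S$ form the space $\mathcal M(S)$. We write $(\psi\nu)(F)=\nu(\psi F)$ and, for a kernel $K$, $K\nu(x)=\nu(K(x-\cdot))$. Define

$$(\nu,\nu')_t\triangleq\nu(g_t\nu'),\qquad\langle\nu,\nu'\rangle_h\triangleq\nu(K_h\nu')=\sum_{t\le h}(\nu,\nu')_t .$$

These are inner products, with norms $|\nu|_t$ and $\|\nu\|_h$. We have

$$\widehat K_h(\xi)=\pi^{d/2}\sum_{t\le h}t^{2\sigma}e^{-t^2|\xi|^2/4}\approx(h^{-2}+|\xi|^2)^{-\sigma}.\tag{3.1}$$

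Hence the norm $[F]_h$ of the reproducing kernel space of $K_h$, which is dual to $\|\cdot\|_h$, satisfies $[F]_h\approx h^{-s}\|F(h\,\cdot)\|_{H^\sigma}$. We also use

$$\|F\|_{C^s_h}\triangleq h^{-s}\|F(h\,\cdot)\|_{C^s},\qquad Z_h(H;U)\triangleq\max_{|\beta|\le m'}\sup_U h^{|\beta|-s}|\partial^\beta H|.$$

Note that $\|F\|_{C^s}\le\|F\|_{C^s_h}$ for $h\le1$.

Let $JF$ be the Taylor polynomial of $F$ of degree $m$ at $0$. Let $\mathcal J$ be the $q$-dimensional space of functionals supported at $0$. Define $T\nu\in\mathcal J$ by $T\nu(F)=\nu(JF)$, and put $\nu^\circ=\nu-T\nu$.

**Lemma 3.1.** *Let $\rho\le h$.*

*(a) $\|F\|_{C^s_h}\lesssim[F]_h$ and $\|\nu\|_\rho\le\|\nu\|_h\lesssim(h/\rho)^\sigma\|\nu\|_\rho$. If $|\partial^\beta\psi|\lesssim h^{-|\beta|}$ for $|\beta|\le m'$, then multiplication by $\psi$ is bounded in $[\cdot]_h$ and in $\|\cdot\|_h$.*

*(b) If the support of $\nu$ has diameter $\lesssim\rho$ and $U$ contains its $\rho/8$-neighborhood, then $|\nu(H)|\lesssim\|\nu\|_\rho Z_\rho(H;U)$.*

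*(c) If $\mu\in\mathcal J$, then $\|\mu\|_\rho\lesssim(\rho/h)^{2\eta}\|\mu\|_h$ and $|\mu(F)|\lesssim\|\mu\|_\rho\|F\|_{C^s_\rho}$.*

*(d) If $\nu$ is supported in $B(0,C_0\rho)$, where $1\le C_0\lesssim1$, then $\|T\nu\|_\rho\lesssim\|\nu\|_\rho$ and*

$$|\nu^\circ(H)|\lesssim(\rho/h)^{2\eta}\|\nu\|_\rho Z_h(H;B(0,2C_0\rho)),\qquad|\nu^\circ|_h\lesssim(\rho/h)^{2\eta}\|\nu\|_\rho,\qquad\|\nu^\circ\|_h\lesssim\|\nu\|_\rho .$$

*Proof.* Part (a) follows from Eq. 3.1, the embedding $H^\sigma\subset C^s$, and the boundedness of smooth multipliers on $H^\sigma$. For (b), multiply $H$ by a cutoff supported in $U$. For (c), scaling shows that $\mu(F)=\sum\mu_\beta\partial^\beta F(0)$ has $\|\mu\|_\rho\approx\max_\beta|\mu_\beta|\rho^{s-|\beta|}$.

In (d), apply (b) to monomials to bound $T\nu$. Apply (b) to $H-JH$ and use Taylor's theorem to bound $\nu^\circ(H)$. This bound, used in each variable of $g_h(x-y)$, gives the estimate for $|\nu^\circ|_h$. Summing its square over scales gives the last estimate. □

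On a bounded number of points, the embedding in (a) can be reversed.

**Lemma 3.2.** *If $\#S\le n_0$ and $F\in C^s$, there is $G$ with $G=F$ on $S$ and $[G]_h\le C(n_0)\|F\|_{C^s_h}$.*

*Proof.* Assume $h=1$ and $\|F\|_{C^s}=1$. We match the derivatives of order at most $m$, one point at a time. Suppose $G'$ matches them at the earlier points. Let $y$ be the next point, and let $r$ be the minimum of $1$ and its distance to the earlier points. The Taylor polynomial $P$ of $F-G'$ at $y$ satisfies $|\partial^\beta P(y)|\lesssim(1+[G']_1)r^{s-|\beta|}$. Thus $G'+\chi_{y,r}P$ matches $F$ at $y$ as well, and $[\chi_{y,r}P]_1\lesssim1+[G']_1$ by scaling. □

### 3.2 Localization in space

For a positive weight $w$, define

$$\|a\|_{h,w}\triangleq\sup_z\frac{\|\chi_{z,h}a\|_h}{w(z)},\qquad[F]_{h,w}\triangleq\sup_z\frac{[\chi_{z,h}F]_h}{w(z)}.$$

Termwise differentiation of Eq. 1.1 gives, for $|\beta|\le2m'$,

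$$|\partial^\beta K_h(x)|\lesssim h^{2s-|\beta|}e^{-|x|^2/2h^2},\qquad|x|\ge h/8.\tag{3.2}$$

**Lemma 3.3.** *There is $\delta=\delta(d,s)>0$ with the following property. Suppose $w(z)\lesssim w(z')e^{\delta|z-z'|/h}$ for all $z,z'$. Let $S$ be any finite set and let $a\in\mathcal M(S)$.*

*(a) $[K_ha]_{h,w}\lesssim\|a\|_{h,w}$.*

*(b) If $K_ha=F$ on $S$, then $\|a\|_{h,w}\lesssim[F]_{h,w}$.*

*(c) $Z_h\big(K_h((1-\chi_h)a);B(0,h/4)\big)\lesssim w(0)\|a\|_{h,w}$.*

*Proof.* Take $h=1$ and omit it. Let $e_v(x)=e^{v\cdot x}$, $|v|\le1$. The Fourier transform of $e_vK$ is $\widehat K(\xi+iv)$. For $t\le1$,

$$\big|e^{-t^2(\xi+iv)\cdot(\xi+iv)/4}-e^{-t^2|\xi|^2/4}\big|\lesssim|v|\,e^{-(t/2)^2|\xi|^2/4}.$$

Therefore $|\widehat K(\xi+iv)-\widehat K(\xi)|\lesssim|v|\widehat K(\xi)$. Since $e_vKa=(e_vK)(e_va)$, for $|v|=2\delta$ small we obtain

$$[e_vKa]\lesssim\|e_va\|,\qquad\tfrac12\|e_va\|^2\le(e_va)(e_vKa).$$

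If $Ka=F$ on $S$, the second inequality gives $\|e_va\|\le2[e_vF]$.

Choose $v$ in the direction of $z-z'$. If $a$ is supported in $B(z',1)$, we get $[\chi_{z,1}Ka]\lesssim e^{-2\delta|z-z'|}\|a\|$. If $F$ is supported there and $Ka=F$ on $S$, we get $\|\chi_{z,1}a\|\lesssim e^{-2\delta|z-z'|}[F]$. A partition of unity and linearity prove (a) and (b). Part (c) follows from Eq. 3.2, Lemma 3.1(b) and a partition of unity. □

### 3.3 Localization in scale

The next lemma separates the part of a measure near the origin from the rest.

**Lemma 3.4.** *Let $a$ be a measure supported in $B(0,h)$ with $\|a\|_h\lesssim1$. There are numbers $e(\rho)\ge0$, $\rho\le h$, with $\sum_\rho e(\rho)^2\lesssim1$, such that:*

*(a) $\|\chi_\rho a\|_\rho^2\lesssim|\langle(\chi_\rho a)^\circ,a\rangle_h|+e(\rho)^2$.*

*(b) If $\omega$ is supported in $B(0,\rho)$ and $T\omega=0$, then $|\langle\omega,a\rangle_h|\lesssim\|\omega\|_\rho\big(\|\chi_\rho a\|_\rho+e(\rho)\big)$.*

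*(c) If $\rho\le\Lambda\rho\le h$ and $a$ has no mass in $\{\rho/2\le|y|<\Lambda\rho\}$, then $e(\rho)\lesssim\Lambda^{-\eta}$.*

*Proof.* Put $a_t=(\chi_{2t}-\chi_t)a$ and

$$e(\rho)=(\rho/h)^\eta+\sum_{\rho\le t\le h}(\rho/t)^\eta\|a_t\|_t .$$

We first show that $\sum_{t\le h}\|a_t\|_t^2\lesssim1$. This gives the square summability of $e$, and (c). By duality it suffices to prove

$$\Big[\sum_{t\le h}G_t\Big]_h^2\lesssim\sum_{t\le h}[G_t]_t^2\tag{3.3}$$

for finitely many functions $G_t$ supported in $\{t/2\le|y|\le2t\}$. Use the standard equivalence

$$[G]_h^2\approx h^{-2\sigma}\|G\|_2^2+\int\|\Delta_v^{m'}G\|_2^2\,|v|^{-2\sigma-d}\,dv,$$

where $\Delta_v$ is the difference operator with step $v$. The supports of the $G_t$ have bounded overlap. So do those of the $\Delta_v^{m'}G_t$ with $t\ge4m'|v|$. The other terms contribute at most a constant times $\sum_{t<4m'|v|}\|G_t\|_2^2$ to $\|\Delta_v^{m'}\sum G_t\|_2^2$. After integration this is $\lesssim\sum_tt^{-2\sigma}\|G_t\|_2^2$. Eq. 3.3 follows.

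Now let $\omega$ be as in (b), with $\|\omega\|_\rho=1$. For $\mu\in\mathcal J$ and $t\ge\rho$, Lemma 3.1(c,d) gives

$$|\langle\omega,\mu\rangle_t|\le\sum_{u\le t}|\omega|_u|\mu|_u\lesssim\sum_{u\le t}\min\{1,(\rho/u)^{2\eta}\}(u/t)^{2\eta}\|\mu\|_t\lesssim(\rho/t)^\eta\|\mu\|_t .\tag{3.4}$$

We claim that $|\langle\omega,a_t^\circ\rangle_h|\lesssim(\rho/t)^\eta\|a_t\|_t$ for $\rho\le t\le h$. For $t<8\rho$ this follows from Cauchy–Schwarz and Lemma 3.1(d). Otherwise write

$$\langle\omega,a_t^\circ\rangle_h=\sum_{t<u\le h}(\omega,a_t^\circ)_u+\omega(K_ta_t)-\langle\omega,Ta_t\rangle_t .$$

Lemma 3.1(d) bounds the sum. It also bounds the second term, because $Z_t(K_ta_t;B(0,t/4))\lesssim\|a_t\|_t$ by Eq. 3.2. Eq. 3.4 bounds the third term.

Since $a-(\chi_\rho a)^\circ=Ta+\sum_{\rho\le t\le h}a_t^\circ$, we conclude that

$$|\langle\omega,\,a-(\chi_\rho a)^\circ\rangle_h|\lesssim e(\rho)\|\omega\|_\rho .$$

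This and Lemma 3.1(d) prove (b). The choice $\omega=(\chi_\rho a)^\circ$ gives $\|\omega\|_\rho^2\lesssim|\langle\omega,a\rangle_h|+e(\rho)^2$. Finally, $T(\chi_\rho a)=Ta-\sum_{\rho\le t\le h}Ta_t$, so $\|T(\chi_\rho a)\|_\rho\lesssim e(\rho)$. This proves (a). □

### 3.4 Critical scales

For a finite set $S$ and $\mu\in\mathcal J$, define

$$N_S(\mu)\triangleq\sup\{|\mu(F)|:\|F\|_{C^s}\le1,\ F=0\text{ on }S\}.$$

This measures how well the data on $S$ determine $\mu(F)$. By John's theorem, $N_S$ is within a factor $\sqrt q$ of a Hilbert seminorm, which we fix.

**Definition 3.5.** Let $\kappa_1(\rho)\le\dots\le\kappa_q(\rho)$ be the singular values of that seminorm relative to $\|\cdot\|_\rho$. For each $i$ with $\kappa_i\ne0$, the smallest scale at which $\kappa_i\le1$ is a *critical scale* of $S$. Put $\varepsilon_S(\rho)=\max_i\min\{\kappa_i(\rho),1/\kappa_i(\rho)\}$, where a zero singular value contributes $0$.

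**Lemma 3.6.** *(a) Each $\kappa_i$ is nonincreasing, and $\kappa_i(h)\lesssim(\rho/h)^{2\eta}\kappa_i(\rho)$ for $\rho\le h$. Hence the critical scales exist and $\sum_\rho\varepsilon_S(\rho)\lesssim1$.*

*(b) If $\nu\in\mathcal M(S)$ is supported on at most $n_0$ points within distance $\lesssim\rho$ of $0$, then $N_S(T\nu)\le C(n_0)\|\nu\|_\rho$.*

*Proof.* Part (a) follows from Lemma 3.1(c) and the min-max principle. Indeed, each $\min\{\kappa_i,1/\kappa_i\}$ decays geometrically on both sides of its critical scale.

For (b), let $F=0$ on $S$ and $\|F\|_{C^s}\le1$. Then $T\nu(F)=-\nu(F-JF)$. After a cutoff at distance $\approx\rho$, the function $F-JF$ has $C^s_\rho$ norm $\lesssim1$. Apply Lemma 3.2. □

We need the following case of Fefferman's finiteness principle.

**Theorem 3.7** ([8]). *There are $k^\#$ and $C^\#$, depending only on $d$ and $s$, such that every function $f$ on a finite set $E\subset\mathbb R^d$ satisfies*

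$$\|f\|_{C^s(E)}\le C^\#\max\{\|f\|_{C^s(S)}:S\subset E,\ \#S\le k^\#\}.$$

By dilation, the same holds for every norm $C^s_\rho$.

## 4 Multiscale sampling and smooth extension

### 4.1 Phase 1: Sampling by numerical rank

Let $\Theta$ be twice the constant in the last estimate of Lemma 3.1(d) for $C_0=3$. A power of two $L=L(d,s)$ is fixed in the proof of Proposition 4.3. Write $K_\rho[W]$ for the kernel matrix on $W$.

**Definition 4.1.** The *numerical rank* $R(W,\rho)$ is the number of eigenvalues of $K_\rho[W]^{-1}K_{L\rho}[W]$ that are at least $\Theta^2$. Equivalently, it is the largest dimension of a subspace of $\mathcal M(W)$ on which $\|\pi\|_{L\rho}\ge\Theta\|\pi\|_\rho$.

An *$i$-stencil* is a pair $(W,\rho)$ with $W\subset D$, $\#W\le qk^\#$, $\operatorname{diam}W\le2\rho$ and $R(W,\rho)\ge i$. Its *center* is a chosen point $y\in W$, and its *ball* is $B(y,3\rho)$.

---

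**Algorithm 1: Multiscale data sampling**

**Input:** A finite set $D\subset\mathbb R^d$ and the exponent $s$.

**Output:** Grids $D_0\subset\dots\subset D_{j_*}=D$.

1. Let $j_*$ be the first $j\ge0$ such that distinct points of $D$ are at least $h_{j+1}$ apart. Set $D_{j_*}=D$.
2. For each $i=1,\dots,q$, scan the $i$-stencils with $h_{j_*+1}\le\rho\le1$ in order of nondecreasing $\rho$. Keep a stencil if its ball is disjoint from the balls of the $i$-stencils already kept.
3. For each $j<j_*$, each $i$ and each half-open dyadic cube of side $h_{j+1}$, take the first kept $i$-stencil whose center is in the cube, if there is one. Let $D_j$ be the union of their sets $W$.

---

For fixed $d$ and $s$, the number of candidates at each scale is polynomial in $n$.

**Lemma 4.2.** *The grids are nested, and $\#(D_j\cap B(z,h_{j+1}))\lesssim1$ for all $z$. If $(W,h_{j+1})$ is an $i$-stencil, $1\le i\le q$, then there is an $i$-stencil $(W',\rho')$ with $\rho'\le h_{j+1}$, $W'\subset D_j$ and $\operatorname{dist}(W,W')\lesssim h_{j+1}$.*

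*Proof.* The case $j=j_*$ is immediate. A stencil that is first in a cube is first in the subcube containing its center, so the grids are nested.

Fix $i$ and consider the stencils that contribute points to $D_j\cap B(z,h_{j+1})$. Those with $\rho\le h_{j+1}$ come from boundedly many cubes. Those with $\rho>h_{j+1}$ have disjoint balls, each containing a ball of radius $h_{j+1}$ inside $B(z,2h_{j+1})$. So there are boundedly many of these too.

For the last assertion, some kept $i$-stencil of scale at most $h_{j+1}$ has a ball meeting that of $(W,h_{j+1})$. Take the first kept $i$-stencil in the cube containing its center. □

From now on write $N=N_D$ and $\varepsilon=\varepsilon_D$. The next result says that each grid reproduces the derivatives that the whole dataset determines at its scale.

**Proposition 4.3.** *Let $0\le j\le j_*$, $\rho=h_{j+1}$ and $\mu\in\mathcal J$. There is $\pi\in\mathcal M(D_j)$, supported within distance $\lesssim\rho$ of $0$, such that*

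$$\|\pi\|_\rho\lesssim\|\mu\|_\rho,\qquad\|T\pi-\mu\|_\rho\lesssim\varepsilon(\rho)\big(\|\mu\|_\rho+N(\mu)\big).$$

*Proof.* Write $\varepsilon=\varepsilon(\rho)$. Split $\mathcal J=\mathcal J'\oplus\mathcal J''$ along the singular vectors with $\kappa_i(\rho)\le1$ and with $\kappa_i(\rho)>1$. For the corresponding decomposition $\mu=\mu'+\mu''$,

$$N(\mu')\lesssim\varepsilon\|\mu\|_\rho,\qquad\|\mu''\|_\rho\lesssim\varepsilon N(\mu).\tag{4.1}$$

Let $i=\dim\mathcal J'$. If $i=0$, or if $\varepsilon$ exceeds a small constant depending on $d$ and $s$, take $\pi=0$. Assume that neither holds.

We construct measures $\pi_1,\dots,\pi_i$ inductively. Given $\pi_1,\dots,\pi_{p-1}$, choose a unit vector $\zeta\in\mathcal J'$ orthogonal to $T\pi_1,\dots,T\pi_{p-1}$ in $\langle\cdot,\cdot\rangle_\rho$. Put $P=J(K_\rho\zeta)$. Then $\zeta(P)=1$ and $\|\chi_\rho P\|_{C^s_\rho}\lesssim1$.

Suppose that $G=P$ on $D\cap B(0,\rho)$ and that $\|G\|_{C^s_\rho}$ is below a sufficiently small constant. Then $F=\chi_\rho(P-G)$ vanishes on $D$, has $\|F\|_{C^s}\lesssim1$, and has $\zeta(F)\ge1/2$. This contradicts $N(\zeta)\lesssim\varepsilon$.

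Therefore the $C^s_\rho$ trace norm of $P$ on $D\cap B(0,\rho)$ is $\gtrsim1$. By Theorem 3.7, the same is true on a subset of at most $k^\#$ points. Lemma 3.1(a) and duality give a measure $\pi_p$ on this subset with

$$\|\pi_p\|_\rho=1,\qquad\langle T\pi_p,\zeta\rangle_\rho=\pi_p(P)\gtrsim1.$$

The vectors $T\pi_p$ are bounded, and each is at distance $\gtrsim1$ from the span of its predecessors. Hence $\|T\pi\|_\rho\gtrsim\|\pi\|_\rho$ on the $i$-dimensional span of the $\pi_p$. On this span, Lemma 3.1(c,d) gives

$$\|\pi\|_{L\rho}\ge\|T\pi\|_{L\rho}-\|\pi^\circ\|_{L\rho}\ge(cL^{2\eta}-C)\|\pi\|_\rho .$$

Fix $L$ so that the last factor is at least $\Theta$. The union of the supports is then an $i$-stencil of scale $\rho$.

Let $(W',\rho')$ be the stencil supplied by Lemma 4.2, and let $y$ be its center. Let $\Pi\subset\mathcal M(W')$ be an $i$-dimensional subspace as in Definition 4.1. Write $T_y$ for the Taylor part at $y$. For $\pi\in\Pi$ and $u\ge\rho'$, the choice of $\Theta$ gives

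$$\|\pi-T_y\pi\|_u\le\tfrac\Theta2\|\pi\|_{\rho'}.$$

Taking $u=L\rho'$ shows that $\|\pi\|_{\rho'}\lesssim\|T_y\pi\|_{L\rho'}\lesssim\|T_y\pi\|_{\rho}$. Taking $u=\rho$ then shows that

$$\|\pi\|_\rho\lesssim\|T_y\pi\|_\rho=\|T_yT\pi\|_\rho\lesssim\|T\pi\|_\rho .$$

By Lemma 3.6(b) and Eq. 4.1, $\|(T\pi)''\|_\rho\lesssim\varepsilon\|\pi\|_\rho$. Since $\varepsilon$ is small, the map $\pi\mapsto(T\pi)'$ is bounded below on $\Pi$. By dimension, it is onto $\mathcal J'$. Choose $\pi$ with $(T\pi)'=\mu'$. Then $\|\pi\|_\rho\lesssim\|\mu\|_\rho$ and $T\pi-\mu=(T\pi)''-\mu''$, which proves the proposition. □

### 4.2 Phase 2: Extension

---

**Algorithm 2: Multiscale extension**

**Input:** The grids of Algorithm 1 and a function $f$ on $D$.

**Output:** An interpolant $F_n$ and the estimate $\max_k|c_k|$ of the trace norm.

1. Number the points level by level, and set $F_0=0$.
2. For $k=1,\dots,n$, compute $p_k$ and $\varphi_k$ by Eq. 1.2, and then $c_k$ and $F_k$ by Eq. 1.3.

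---

Let $x_k\in D_j\setminus D_{j-1}$ and $h=h_j$. Subtract from the unit mass at $x_k$ its $\langle\cdot,\cdot\rangle_h$-orthogonal projection onto $\mathcal M(\{x_1,\dots,x_{k-1}\})$. Divide by $p_k$, and call the result $\lambda_k$. Then $\|\lambda_k\|_h=1$ and $\varphi_k=K_h\lambda_k$.

**Lemma 4.4.** *We have $\|\chi_{z,h}\lambda_k\|_h+[\chi_{z,h}\varphi_k]_h\lesssim e^{-\delta|z-x_k|/h}$. In particular, Eq. 1.5 holds.*

*Proof.* Let $w(z)=e^{-\delta|z-x_k|/h}$ and $\nu=\chi_{x_k,h}\lambda_k$. Then $\|\nu\|_{h,w}\lesssim1$. The measure $\nu-\lambda_k$ is supported on the earlier points, and $K_h(\nu-\lambda_k)=K_h\nu$ there. Lemma 3.3(a,b) gives $\|\nu-\lambda_k\|_{h,w}\lesssim1$. Apply Lemma 3.3(a) once more to bound $\varphi_k$. □

Let $I_jF$ be the unique function $K_{h_j}a$, $a\in\mathcal M(D_j)$, that equals $F$ on $D_j$. Put $r_0=f$ and $r_{j+1}=r_j-I_jr_j$ on $D$. By induction and uniqueness, the terms $c_k\varphi_k$ of level $j$ sum to $I_jr_j$. Also $c_k=\lambda_k(f-F_{k-1})$, and the $\lambda_k$ of one level are orthogonal. Hence

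$$c_k=\lambda_k(r_j),\qquad x_k\in D_j\setminus D_{j-1}.\tag{4.2}$$

### 4.3 From smoothness to small residuals

To bound $c_k$, we carry $\lambda_k$ back through the coarser levels and track two quantities. Let $w_h(y)=(1+|y|/h)^{m+2}$ and

$$Z_h(H)\triangleq\max_{|\beta|\le m'}\sup_y\frac{h^{|\beta|-s}|\partial^\beta H(y)|}{w_h(y)}.$$

For $\lambda\in\mathcal M(D)$, define

$$b_h(\lambda)\triangleq\sup_{Z_h(H)\le1}|\lambda(H)|,\qquad\Gamma(\lambda)\triangleq\sup_{\|F\|_{C^s}\le1}|\lambda(F-JF)|.$$

Then $\|T\lambda\|_h\lesssim b_h(\lambda)$ and $N(T\lambda)\le\Gamma(\lambda)$.

Let $h=h_j$ and $\|F\|_{C^s}\le1$. Taylor's theorem gives $\|\chi_{z,h}(F-JF)\|_{C^s_h}\lesssim w_h(z)$. The grid $D_j$ has at most $C_A$ points in each ball of radius $h$. So Lemma 3.2 and a partition of unity give a function $G$ with

$$G=F-JF\text{ on }D_j,\qquad[G]_{h,w_h}\le C_A.\tag{4.3}$$

**Proposition 4.5.** *The following holds if $A$ is sufficiently large in terms of $d$ and $s$. Let $h=h_j$ and $\rho=h_{j+1}$. Suppose that $\lambda\in\mathcal M(D)$ is orthogonal to $\mathcal M(D_j)$ in $\langle\cdot,\cdot\rangle_\rho$. Define $\lambda'(F)=\lambda(F-I_jF)$. Then $\lambda'\in\mathcal M(D)$ is orthogonal to $\mathcal M(D_j)$ in $\langle\cdot,\cdot\rangle_h$, and*

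$$\Gamma(\lambda')\le\Gamma(\lambda)+C_Ab_\rho(\lambda),\tag{4.4}$$

$$b_h(\lambda')\le\tfrac12b_\rho(\lambda)+C_A\,\varepsilon(\rho)\big(b_\rho(\lambda)+\Gamma(\lambda)\big).\tag{4.5}$$

*Proof.* The orthogonality of $\lambda'$ holds because $I_j$ fixes $K_h\mathcal M(D_j)$. Write $b=b_\rho(\lambda)$, $\varepsilon=\varepsilon(\rho)$ and $U=K_h-K_\rho$. The hypothesis says that $\lambda(K_ha)=\lambda(Ua)$ for $a\in\mathcal M(D_j)$.

Suppose $\|a\|_{h,w_h}\lesssim1$. For $t\le h$ and $|\beta|\le m'$, Lemma 3.1(a,b) gives

$$|\partial^\beta(g_ta)(y)|\lesssim t^{s-|\beta|}\sum_ze^{-|y-z|^2/2t^2}\|\psi_{z,t}a\|_t\lesssim t^{s-|\beta|}w_h(y).\tag{4.6}$$

In particular, $Z_\rho(Ua)\le C_A$. For $\|F\|_{C^s}\le1$, Eq. 4.3 and Lemma 3.3(b) therefore give $|\lambda(I_j(F-JF))|\le C_Ab$. This proves Eq. 4.4.

Next let $Z_h(H)\le1$ and write $I_jH=K_ha$. By Lemma 3.3(b), $\|a\|_{h,w_h}\lesssim1$, with a constant independent of $A$. Put $V=H-Ua$. Then

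$$\lambda'(H)=\lambda(V),\qquad V=K_\rho a\text{ on }D_j,\qquad Z_\rho(V)\le C_A .$$

Thus $b_h(\lambda')\le C_Ab$. It suffices to prove Eq. 4.5 when $\varepsilon$ is below a threshold depending on $A$. Put $\theta=(\log A)^{-1/2}$.

*Step 1: $a$ is small near the origin.* Let $a'=\chi_ha$ and $H'=H-K_h((1-\chi_h)a)$. Then $K_ha'=H'$ on $D_j$, and $Z_h(H';B(0,h/4))\lesssim1$ by Lemma 3.3(c).

Apply Lemma 3.4 to $a'$. There are $\gtrsim\log A$ scales in $[A^{1/3}\rho,A^{2/3}\rho]$, so one of them, $\tau$, has $e(\tau)\lesssim\theta$. Put $\nu=\chi_\tau a=\chi_\tau a'$. Then $\|\nu\|_\tau\lesssim1$ and $\|T\nu\|_\rho\lesssim A^{-2\eta/3}$. Also $N(T\nu)\le C_A$ by Lemma 3.6(b). Proposition 4.3 gives $\pi\in\mathcal M(D_j)$ with

$$\|\pi\|_\rho\lesssim A^{-2\eta/3},\qquad\|T\nu-T\pi\|_h\le C_A\varepsilon .$$

The measure $\nu-\pi$ annihilates $K_ha'-H'$. Hence

$$\langle\nu^\circ,a'\rangle_h=\langle\pi^\circ,a'\rangle_h+(\nu^\circ-\pi^\circ)(H')-(T\nu-T\pi)(K_ha'-H').$$

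By Lemma 3.1, the right side is $\lesssim A^{-2\eta/3}+C_A\varepsilon$ in absolute value. Choose the threshold for $\varepsilon$ so that this is $\lesssim\theta^2$. Lemma 3.4(a) yields

$$\|\chi_\tau a\|_\tau\lesssim\theta.\tag{4.7}$$

*Step 2: $V$ is close to its Taylor polynomial.* We claim that

$$Z_\rho(V-JV)\lesssim\theta.\tag{4.8}$$

Let $|y|\le\tau/8$ and $t\le\tau/2$. In Eq. 4.6, the terms with $|z|\le\tau/4$ have $\|\psi_{z,t}a\|_t\lesssim\theta$ by Eq. 4.7. The other terms of the sum total $\lesssim t/\tau$. Thus, for every $t\le h$,

$$|\partial^\beta(g_ta)(y)|\lesssim t^{s-|\beta|}\big(\theta+(t/\tau)^\eta\big).$$

For $m<|\beta|\le m'$, sum over $\rho<t\le h$ and add $\partial^\beta H$. This gives $|\partial^\beta V|\lesssim\theta\rho^{s-|\beta|}$ on $B(0,\tau/8)$. On $B(0,h)$, Eq. 4.6 gives the same bound without the factor $\theta$. Since $\tau/\rho\gtrsim1/\theta$, we obtain

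$$|\partial^\beta V(y)|\lesssim\theta\rho^{s-|\beta|}(1+|y|/\rho),\qquad|y|<h,\quad m<|\beta|\le m'.$$

Taylor's theorem gives the bound in Eq. 4.8 for $|y|<h$. For $|y|\ge h$ and $|\beta|\le m'$, Eq. 4.6 gives

$$|\partial^\beta V(y)|+|\partial^\beta JV(y)|\lesssim A^s\rho^{s-|\beta|}w_h(y)\lesssim A^{s-m-2}\rho^{s-|\beta|}w_\rho(y).$$

As $A^{s-m-2}\le A^{-1}\lesssim\theta$, Eq. 4.8 follows.

*Step 3: the polynomial part.* Apply Proposition 4.3 to $T\lambda$, and now let $\pi$ be the resulting measure. Then $\|\pi\|_\rho\lesssim b$. Since $V=K_\rho a$ on $D_j$,

$$\lambda(V)=\lambda(V-JV)-\pi(V-JV)+\pi(K_\rho a)+(T\lambda-T\pi)(V).$$

The first two terms are $O(\theta b)$ by Eq. 4.8. In the third term, the part $\chi_\tau a$ contributes $O(\theta b)$ by Eq. 4.7. The part $(1-\chi_\tau)a$ contributes $O(b\rho/\tau)$ by Eq. 3.2. The last term is at most $C_A\varepsilon(b+\Gamma(\lambda))$ in absolute value. Therefore

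$$|\lambda'(H)|\le C\theta b+C_A\varepsilon\,(b+\Gamma(\lambda)),$$

where $C$ is independent of $A$. Choose $A$ so that $C\theta\le1/2$. □

We now fix $A$. All remaining constants depend only on $d$ and $s$.

**Proposition 4.6.** $\max_k|c_k|\lesssim\|f\|_{C^s(D)}$.

*Proof.* Let $x_k\in D_j\setminus D_{j-1}$, and put the origin at $x_k$. Set $\lambda^{(j)}=\lambda_k$, and define $\lambda^{(i)}(F)=\lambda^{(i+1)}(F-I_iF)$ for $i=j-1,\dots,0$. By Eq. 4.2, $c_k=\lambda^{(0)}(f)$.

The hypothesis of Proposition 4.5 holds at the first step by the definition of $\lambda_k$. It holds at every later step because the grids are nested. With $C_A$ as in that proposition, let

$$\Phi_i=\Gamma(\lambda^{(i)})+2C_A\,b_{h_i}(\lambda^{(i)}).$$

Eqs. 4.4 and 4.5 give

$$\Phi_i\le\big(1+2C_A^2\,\varepsilon(h_{i+1})\big)\Phi_{i+1}.$$

Lemma 4.4, Eq. 4.3 and a partition of unity give $\Phi_j\lesssim1$. By Lemma 3.6(a), the product of all the factors above is bounded. Hence $\Phi_0\lesssim1$. For any interpolant $F$ of $f$, since $h_0=1$,

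$$|c_k|\le|\lambda^{(0)}(F-JF)|+|\lambda^{(0)}(JF)|\lesssim\Phi_0\|F\|_{C^s}.\qquad\square$$

### 4.4 From small residuals to smoothness

Every level contains arbitrarily narrow Gaussians. We must show that their contributions to a given difference quotient do not accumulate.

**Proposition 4.7.** *For all real numbers $c_1,\dots,c_n$, we have $\big\|\sum_kc_k\varphi_k\big\|_{C^s}\lesssim\max_k|c_k|$.*

*Proof.* Assume $|c_k|\le1$. Let $a_j$ be the sum of the $c_k\lambda_k$ of level $j$, and put $G_j=K_{h_j}a_j$. Lemmas 4.2, 4.4 and 3.3(a) give

$$\sup_z\|\chi_{z,h_j}a_j\|_{h_j}\lesssim1,\qquad\|G_j\|_{C^s_{h_j}}\lesssim1.\tag{4.9}$$

Also $G_j=0$ on $D_{j-1}$. The derivatives of $\sum_jG_j$ of order at most $m$ are bounded by geometric series.

For the Hölder seminorm, take two points $0$ and $y$, with $\ell/2\le|y|<\ell$, and let $|\beta|=m$. Define

$$\omega(F)=\ell^{m-s}\big(\partial^\beta F(y)-\partial^\beta F(0)\big).$$

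Then $T\omega=0$, and $\|\omega\|_\rho\lesssim1$ for every $\rho$ by Lemma 3.1(a). Eq. 4.9 gives

$$|\omega(G_j)|\lesssim\min\{1,(h_j/\ell)^{2\eta}\}.\tag{4.10}$$

We prove that, for every sufficiently large power of two $\Lambda$,

$$|\omega(G_j)|\lesssim\Lambda^{-\eta}\quad\text{for all but }O(\log\Lambda)\text{ levels }j.\tag{4.11}$$

Together with Eq. 4.10, this gives $\sum_j|\omega(G_j)|\lesssim1+\sum_\Lambda\Lambda^{-\eta}\log\Lambda\lesssim1$, as required.

*Step 1: the exceptional levels.* Let $n_0\lesssim1$ bound $\#(D_j\cap B(0,h_j))$ for all $j$. For a finite set $S$, let $\mathcal R(S)$ consist of its critical scales and, for each $x\in S\setminus\{0\}$, the smallest scale greater than $2|x|$.

For each $j$ with $h_j\ge\Lambda\ell$, define radii as follows, starting from $\rho_0=\ell$. If $\Lambda\rho_p>h_j$, stop. Otherwise put $S_p=D_j\cap B(0,\Lambda\rho_p)$. Let $\rho_{p+1}$ be the largest element of $\mathcal R(S_p)\cap(\rho_p,\Lambda h_j]$, and stop if there is none.

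The process stops as soon as the set $S_p$ repeats, so it takes at most $n_0+1$ steps. For a fixed $\rho$, the sets $D_j\cap B(0,\Lambda\rho)$ with $h_j\ge\Lambda\rho$ are nested and have at most $n_0$ points. So, over all $j$, a radius has at most $(n_0+1)(n_0+q)$ possible successors. Let $\mathcal R$ consist of $\ell$ and all radii that occur for any $j$. Then $\#\mathcal R\lesssim1$, uniformly in $\Lambda$.

Call $j$ *exceptional* if, for some $\rho\in\mathcal R$, one of the following holds:

- $\rho/\Lambda\le h_j<\Lambda\rho$;
- $h_j\ge\Lambda\rho$, and $D_j\setminus D_{j-1}$ meets $B(0,\Lambda\rho)$.

For each $\rho$, the first condition holds for $O(\log\Lambda)$ levels and the second for at most $n_0$.

Let $j$ be non-exceptional and write $h=h_j$. If $h<\ell/\Lambda$, use Eq. 4.10. Otherwise $h\ge\Lambda\ell$. The last radius $\rho$ of the process is at most $\Lambda h$, so non-exceptionality gives $\Lambda\rho\le h$. By the stopping rule and non-exceptionality, $S=D_j\cap B(0,\Lambda\rho)$ satisfies

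$$S\subset D_{j-1}\cap B(0,\rho/2),\qquad S\text{ has no critical scale in }(\rho,\Lambda h].\tag{4.12}$$

*Step 2: the estimate at a non-exceptional level.* Put $a=\chi_ha_j$. By Eq. 4.12, $\nu=\chi_\rho a=\chi_{\Lambda\rho}a$ is supported on $S$. Let $\mu=T\nu$. Lemmas 3.1(d) and 3.6(b) give $\|\mu\|_{\Lambda\rho}\lesssim1$ and $N_S(\mu)\lesssim1$.

By Eq. 4.12, each singular value for $S$ satisfies either $\kappa_i(\rho)\le1$ or $\kappa_i(\Lambda h)>1$. Lemma 3.6(a) therefore gives subspaces $\mathcal J'$ and $\mathcal J''$, whose dimensions sum to $q$, such that

$$N_S\lesssim\Lambda^{-2\eta}\|\cdot\|_{\Lambda\rho}\ \text{ on }\mathcal J',\qquad\|\cdot\|_h\lesssim\Lambda^{-2\eta}N_S\ \text{ on }\mathcal J''.$$

Since $\|\cdot\|_{\Lambda\rho}\le\|\cdot\|_h$, these subspaces meet only at $0$ when $\Lambda$ is large. Write $\mu=\mu'+\mu''$ accordingly. Then

$$N_S(\mu')\lesssim\Lambda^{-2\eta}(1+\|\mu''\|_h),\qquad\|\mu''\|_h\lesssim\Lambda^{-2\eta}(1+N_S(\mu')).$$

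So both quantities are $\lesssim\Lambda^{-2\eta}$. The function $G_j$ vanishes on $S$ and satisfies Eq. 4.9. Hence

$$|\nu^\circ(G_j)|=|\mu(G_j)|\lesssim N_S(\mu')+\|\mu''\|_h\lesssim\Lambda^{-2\eta}.$$

By Lemma 3.3(c), $G_j=K_ha+H$ with $Z_h(H;B(0,h/4))\lesssim1$. Lemma 3.1(d) gives $|\nu^\circ(H)|+|\omega(H)|\lesssim\Lambda^{-2\eta}$. Thus $|\langle\nu^\circ,a\rangle_h|\lesssim\Lambda^{-2\eta}$.

Lemma 3.4(a,c) now gives $\|\chi_\rho a\|_\rho+e(\rho)\lesssim\Lambda^{-\eta}$. Since $\ell\le\rho$, Lemma 3.4(b) gives $|\omega(K_ha)|\lesssim\Lambda^{-\eta}$. This proves Eq. 4.11. □

*Proof of Theorem 1.1.* The outer inequalities of Eq. 1.4 are Propositions 4.6 and 4.7. The middle one holds because $F_n$ interpolates $f$. The remaining assertions follow from Lemmas 4.2 and 4.4. □

The scheme is also optimal whenever it is stopped. Define

$$u_k(x)\triangleq\sup\{|G(x)|:\|G\|_{C^s}\le1,\ G(x_1)=\dots=G(x_k)=0\}.$$

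No method using these $k$ values can predict $F(x)$ with worst-case error below $u_k(x)$ on the unit ball of $C^s$, since it cannot distinguish $G$ from $-G$.

**Corollary 4.8.** *For every $k$, $\|F_k\|_{C^s}\lesssim\|f\|_{C^s(\{x_1,\dots,x_k\})}$. If $f=F|_D$, then*

$$|F(x)-F_k(x)|\lesssim u_k(x)\|F\|_{C^s}\qquad\text{for all }x\in\mathbb R^d.$$

*Moreover, $p_k\approx u_{k-1}(x_k)$.*

*Proof.* The numbers $c_1,\dots,c_k$ depend only on the first $k$ values. Apply Proposition 4.6 to any interpolant of those values, and then apply Proposition 4.7. This proves the first claim. The second follows because $F-F_k$ vanishes at $x_1,\dots,x_k$ and has norm $\lesssim\|F\|_{C^s}$.

Testing with $\varphi_k$ gives $u_{k-1}(x_k)\gtrsim p_k$. Conversely, if $G$ vanishes at $x_1,\dots,x_{k-1}$, its $k$-th coefficient is $G(x_k)/p_k$, and Proposition 4.6 applies. □

## 5 Examples

The following examples concern the two restrictions on $s$ in Theorem 1.1.

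**Example 5.1.** *The exponent must be an input.* Let $d\ge2$, and let $0<s_0<s$ be non-integers with $s>1$. We show that for every $B$ there are data for which no interpolant is within a factor $B$ of optimal in both $C^{s_0}$ and $C^s$.

Choose $\alpha$ with $\max\{1,s_0\}<\alpha<s$. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. For small $r>0$, put

$$D=\{r\mathbf e_1,2r\mathbf e_1,\dots,(m+1)r\mathbf e_1\}\cup\{r^\alpha\mathbf e_2\},$$

and let $f$ be the second coordinate. Then $\|f\|_{C^s(D)}\lesssim1$. The interpolant $r^\alpha\chi_r$ shows that $\|f\|_{C^{s_0}(D)}=O(r^{\alpha-s_0})$.

Let $F$ be an interpolant with $\|F\|_{C^s}\lesssim B$. It has $m+1$ zeros on the first axis, so Rolle's theorem gives $|F(0)|\lesssim Br^s$. For small $r$, the mean value theorem on the second axis gives $\|\nabla F\|_\infty\ge1/2$. The inequality $\|\nabla F\|_\infty\lesssim\|F\|_\infty^{1-1/s}\|F\|_{C^s}^{1/s}$ then gives $\|F\|_\infty\ge c(B)>0$. This exceeds $B\|f\|_{C^{s_0}(D)}$ when $r$ is small.

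Hence no method that ignores $s$, linear or not, can satisfy the optimality in Eq. 1.4 for all exponents. This includes the original MSE with fixed parameters.

**Example 5.2.** *Lipschitz norms admit no such basis.* Let $D$ be the regular $n$-point grid in the unit square. Suppose the Lipschitz trace norm on $D$ were equivalent to the maximum of $n$ linear functionals in absolute value, uniformly in $n$. By duality, the earthmover norm on the grid would embed in $L_1$ with bounded distortion. Naor and Schechtman [17] proved that this distortion is at least $c\sqrt{\log n}$. So Eq. 1.4 has no analogue for the Lipschitz norm in the plane.

## Conclusions

Multiscale Gaussian extension can preserve the full Hölder smoothness of arbitrary scattered data. Two features make this possible. The kernels of all levels share their narrow Gaussians, which gives exact orthogonality between levels. The sampling retains every derivative that the data determine, so only summable losses remain near the critical scales. The standardized residuals then give both the extension and its norm.

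We leave three questions open:

1. Can the grids be computed in nearly linear time, for example by a randomized interpolative decomposition?
2. Does the theorem hold with scale ratio $A=2$, given enough oversampling?
3. Is there a similar ordering for which $\ell^p$ sums of residuals describe Besov trace norms?
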